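# Bias-variance decompositions: open to every nondegenerate loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bias-variance decomposition is called clean if noise, bias, and variance add up to the expected loss and are all measured by the loss itself, relative to a central label and a central prediction. Heskes (2025) showed that, up to a change of variables, only Bregman divergences have one. That result requires the central label and prediction to lie in the original domain of the loss. It leaves open which losses can be decomposed when they may lie in a larger domain, as an average of class labels does.

We settle this question for nonnegative losses with the identity of indiscernibles, on arbitrary sets and without regularity assumptions. A loss extends to one with a clean decomposition for all finitely supported distributions if and only if random labels always have positive Bayes risk and random predictions always have positive Fréchet variance. We determine, up to an arbitrarily small error, all noise and variance terms that can arise. Among them is a canonical choice, which reduces to the Bregman, Kohavi–Wolpert, and kernel decompositions and always retains half of the Bayes risk and half of the Fréchet variance. The factor one half is optimal. For a continuous loss on a compact domain, the extension can be taken to be a Bregman divergence, the decomposition holds for all Borel distributions, and the smallest possible dimension equals the rank of the loss.

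## 1 Introduction

Ever since Geman et al. (1992) used the bias-variance decomposition of the squared error to study generalization, there have been attempts to find one for general loss functions (Wolpert, 1997; Domingos, 2000; James, 2003). One would like three nonnegative terms that sum to the expected loss: a noise term that ignores the predictions, a variance that ignores the labels, and a bias that is the loss between two summaries. The general proposals each give up at least one of these properties.

Bregman divergences have all of them (Heskes, 1998; Pfau, 2025), also in function spaces (Gruber and Buettner, 2023; Tsuchida and Nielsen, 2026). Wood et al. (2023) and Brown and Ali (2024) asked for necessary and sufficient conditions. Heskes (2025) showed that a continuous loss with such a clean decomposition is a Bregman divergence after a change of variables. This excludes most losses used in classification and robust regression.

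A loss can fail this test merely because its domain is too small. The squared error on the integers fails it, since an average of integers need not be an integer. Heskes (2025) remarks that one may then try to enlarge the domain. This is known to work for squared Hilbert distances, and it underlies the decompositions of Kohavi and Wolpert (1996) and Gruber and Buettner (2024). But squared Hilbert distances are special (Schoenberg, 1938). They include no asymmetric cost matrix, and neither the Huber loss nor $(t-y)^4$.

In this paper, we show that enlarging the domain works whenever it is not ruled out for a trivial reason. Sections 2 and 3 introduce the losses, their clean extensions, and the necessary conditions. Section 4 constructs a canonical noise and variance for every loss. Section 5 contains the main theorem: the necessary conditions are sufficient, and noise and variance can essentially be prescribed. Section 6 treats compact domains, where we obtain Bregman divergences of the smallest possible dimension. Section 7 considers general distributions on noncompact domains. The longer proofs are in the appendix.

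## 2 Loss Functions

A *loss* is a function $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$ on a nonempty set $\mathcal Y$ that satisfies the identity of indiscernibles: $\ell(t,y)=0$ if and only if $t=y$. The first argument is the label and the second is the prediction.

Labels $T\sim p$ and predictions $Y\sim q$ are independent. Distributions have finite support unless stated otherwise. We write $\ell(p,q)=\mathbb E\,\ell(T,Y)$ and identify points with point masses. The *Bayes risk* and the *Fréchet variance* are
$$R(p)=\inf_{y\in\mathcal Y}\ell(p,y),\qquad F(q)=\inf_{t\in\mathcal Y}\ell(t,q).$$

**Definition 1.** A loss is *nondegenerate* if $R$ and $F$ vanish only at point masses. Equivalently, for all $t\ne t'$ and $y\ne y'$,
$$\inf_{z}\,[\ell(t,z)+\ell(t',z)]>0\quad\text{and}\quad\inf_{z}\,[\ell(z,y)+\ell(z,y')]>0 .$$

> **Example 1.** Every loss on a finite set is nondegenerate, as is every continuous loss on a compact space. By the triangle inequality, so is every loss on a metric space $(\mathcal Y,\rho)$ with
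> $$\inf\{\ell(t,y):\rho(t,y)\ge s\}>0\quad\text{for all }s>0.\tag{1}$$
> This covers the zero-one, Minkowski, pinball, Huber, and Tukey losses. The loss $e^{-t^2}(t-y)^2$ on $\mathbb R$ is degenerate: remote labels make all predictions look perfect, so that $F\equiv0$.

## 3 Bias-Variance Decomposition

We use the notion of a clean decomposition from Heskes (2025).

**Definition 2.** A loss is *clean* if for all $p$ and $q$ the central label $t^*=\arg\min_y\ell(p,y)$ and the central prediction $y^*=\arg\min_t\ell(t,q)$ exist, and
$$\mathbb E\,\ell(T,Y)=\underbrace{\mathbb E\,\ell(T,t^*)}_{\text{noise}}+\underbrace{\ell(t^*,y^*)}_{\text{bias}}+\underbrace{\mathbb E\,\ell(y^*,Y)}_{\text{variance}} .\tag{2}$$
A *clean extension* of $\ell$ is a clean loss $\tilde\ell$ on a set $\tilde{\mathcal Y}\supseteq\mathcal Y$ that agrees with $\ell$ on $\mathcal Y\times\mathcal Y$.

An extension leaves the expected loss of every learner unchanged. It must satisfy the identity of indiscernibles and (2) on all of $\tilde{\mathcal Y}$. We write $\tilde N(p)$ and $\tilde V(q)$ for its noise and variance.

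Taking $q$ or $p$ to be a point mass in (2) gives
$$\ell(p,y)=\ell(p,t^*)+\ell(t^*,y),\qquad \ell(t,q)=\ell(t,y^*)+\ell(y^*,q)\tag{3}$$
for all $y$ and $t$. Conversely, points $t^*$ and $y^*$ that satisfy (3) are the unique minimizers, and (2) follows by averaging.

> **Example 2.** If $\ell(t,y)=\|\phi(t)-\phi(y)\|^2$ for a map $\phi$ into a Hilbert space, then that space carries a clean extension. For the zero-one loss, $\phi$ is the one-hot encoding divided by $\sqrt2$, and we get the variance $\frac12(1-\sum_iq_i^2)$ of Kohavi and Wolpert (1996). For $|t-y|$ we can take $\phi(y)=1_{[y,\infty)}-1_{[0,\infty)}\in L^2(\mathbb R)$. The variance is then $\frac12\mathbb E|Y-Y'|$, with $Y'$ an independent copy of $Y$.

Following Grünwald and Dawid (2004), we call an infimum of linear functions $p\mapsto\mathbb E\,\sigma(T)$ a *generalized entropy*.

**Definition 3.** A *splitting* of $\ell$ is a pair $(N,V)$ of nonnegative generalized entropies such that
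$$\beta(p,q):=\ell(p,q)-N(p)-V(q)\ge0\quad\text{for all }p,q.\tag{4}$$

Every splitting has $N\le R$ and $V\le F$. The pair $(R,F)$ itself need not be a splitting. For the zero-one loss with $p$ and $q$ uniform on two classes,
$$\ell(p,q)=R(p)=F(q)=\tfrac12.\tag{5}$$

**Proposition 4.** *If $\ell$ has a clean extension, then $(\tilde N,\tilde V)$ is a splitting of $\ell$, and $\ell$ is nondegenerate.*

Indeed, $\tilde N(p)=\min_{y\in\tilde{\mathcal Y}}\tilde\ell(p,y)$ is a generalized entropy, and (4) holds because the bias is nonnegative. If $p$ is not a point mass, then $R(p)\ge\tilde\ell(p,t^*)>0$. The same arguments apply to $\tilde V$ and $F$.

## 4 A Canonical Splitting

By (5), noise and variance compete for the same part of the expected loss. Given one of them, the largest possible choice for the other is
$$V^c(p)=\inf_q\,[\ell(p,q)-V(q)],\qquad N^c(q)=\inf_p\,[\ell(p,q)-N(p)].$$
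We start from $N_0=V_0=0$ and repeatedly give each term half of what it could still claim:
$$N_{n+1}=\tfrac12(N_n+V_n^c),\qquad V_{n+1}=\tfrac12(V_n+N_n^c).\tag{6}$$
Averaging of this kind was used by Asplund (1967) for norms and by Dress (1984) for tight spans of metric spaces.

**Theorem 5.** *For every loss, the iteration (6) increases to a splitting $(N^\circ,V^\circ)$, with $N^\circ-N_n\le2^{-n}R$ and $V^\circ-V_n\le2^{-n}F$. This splitting has the following properties.*

*(a) $N^\circ=(V^\circ)^c$ and $V^\circ=(N^\circ)^c$, so neither term can be increased anywhere without violating (4).*

*(b) $\frac12R\le N^\circ\le R$ and $\frac12F\le V^\circ\le F$.*

*(c) If $(R,F)$ is a splitting, in particular if $\ell$ is clean, then $(N^\circ,V^\circ)=(R,F)$.*

*(d) If $\ell$ is a squared Hilbert distance, then $N^\circ$ and $V^\circ$ are the noise and variance of Example 2.*

We call $(N^\circ,V^\circ)$ the *canonical splitting*. It is computed from the loss alone, with no generating function or feature map. By (a), every label distribution can be predicted with arbitrarily small bias. Part (c) also covers squared geodesic distances in Hadamard spaces, by the variance inequality (Sturm, 2003). The theorem and its proof apply unchanged to Borel distributions when $\ell$ is continuous and $\mathcal Y$ is a compact metric space.

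> **Example 3.** Consider binary classification with costs $\ell(1,0)=a$ and $\ell(0,1)=b$. Let $p$ and $q$ denote the probabilities of class 1. Then $R=\min\{ap,b(1-p)\}$ and $F=\min\{bq,a(1-q)\}$, both with maximum $c=ab/(a+b)$.
>
> If the same class attains both minima, then $\ell(p,q)=R+F-RF/c\le c$. Otherwise $\ell(p,q)\ge c$. By induction only the first case matters in (6), and $N_n=\varphi_n(R)$ and $V_n=\varphi_n(F)$ for a common function $\varphi_n$. Taking $R=F$ in (4) gives $\varphi_n(R)\le R-R^2/(2c)$. This upper bound itself satisfies (4), so Theorem 5(a) yields
> $$N^\circ=R-\frac{R^2}{2c},\qquad V^\circ=F-\frac{F^2}{2c}.$$
> In the first case the bias is $(R-F)^2/(2c)$. For $a=b=1$ we recover the Kohavi–Wolpert decomposition.

## 5 Existence

In a splitting, the bias is just a remainder. In a clean decomposition, it is the loss between two central points, and the same loss and points must also produce the noise and the variance. Our main theorem says that these further requirements can always be met.

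**Theorem 6.** *A loss on an arbitrary set has a clean extension if and only if it is nondegenerate. In that case, for every splitting $(N,V)$ and every $0<\varepsilon<1$, there is a clean extension with*
$$|\tilde N(p)-N(p)|\le\varepsilon R(p),\qquad|\tilde V(q)-V(q)|\le\varepsilon F(q)$$
*for all distributions $p$ and $q$ on $\mathcal Y$.*

Together with Proposition 4, this describes all clean decompositions of a loss up to an arbitrarily small error. Some error must be allowed: $(0,0)$ is a splitting, whereas random predictions have positive variance in any clean extension. Applying the theorem to the canonical splitting gives the following.

**Corollary 7.** *For every $\varepsilon>0$, every nondegenerate loss has a clean extension with*
$$(\tfrac12-\varepsilon)R\le\tilde N\le R,\qquad(\tfrac12-\varepsilon)F\le\tilde V\le F .$$

By (5), the constant $\frac12$ is optimal. Thus, although the central prediction may lie outside $\mathcal Y$, the variance measures the spread of the predictions in the original loss, essentially within a factor two.

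The proof of Theorem 6 regards $\ell$ as a matrix whose rows are labels and whose columns are predictions. Call a mixture $p$ of rows and a mixture $q$ of columns *matched* if $\beta(p,q)=0$. If $N$ and $V$ are strictly concave, each mixture has at most one match. If each has exactly one, the matched pairs form a clean extension. We therefore give every unmatched $p$ a new column, tangent to $N$ at $p$. This creates new mixtures of columns, which need new rows, and so on. The difficulty is to preserve (4), strict concavity, and the existence of tangents while adding uncountably many, possibly unbounded, columns at once. Lemmas 11 and 12 in the appendix accomplish this.

The theorem also applies to ensembles. Let $\bar Y$ be the central prediction of the uniform distribution on members $Y_1,\dots,Y_M$. By (3),
$$\tilde\ell(t,\bar Y)=\frac1M\sum_i\ell(t,Y_i)-\frac1M\sum_i\tilde\ell(\bar Y,Y_i).$$
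Taking expectations and decomposing the loss of each member extends the bias-variance-diversity decomposition of Wood et al. (2023) to every nondegenerate loss.

## 6 Bregman Divergences

The extension in Theorem 6 is an abstract and very large set. On compact domains we can find a concrete one of the smallest possible dimension.

Fix $o\in\mathcal Y$ and put
$$\kappa(t,y)=\ell(t,o)+\ell(o,y)-\ell(t,y).$$
The *rank* of $\ell$ is the dimension of the span of the functions $\kappa(t,\cdot)$. It equals the rank of the bilinear form $\ell$ on finitely supported signed measures of total mass zero, so it does not depend on $o$.

For a convex, Gateaux differentiable function $A$ on a Banach space $E$, the Bregman divergence is
$$\mathcal D_A(x,x')=A(x)-A(x')-\langle\nabla A(x'),x-x'\rangle .$$

**Theorem 8.** *Let $\ell$ be a continuous loss of rank $r\le\infty$ on a compact metric space $\mathcal Y$. Let $N$ and $V$ be nonnegative functions of Borel distributions that satisfy (4), and let $0<\varepsilon<1$. Then there are*

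- *a separable reflexive Banach space $E$ of dimension $r$,*
- *a bounded, weakly continuous injection $g:\mathcal Y\to E$, and*
- *a continuous, strictly convex, Gateaux differentiable $A:E\to\mathbb R$ whose gradient is a bijection onto $E^*$,*

*such that $\ell(t,y)=\mathcal D_A(g(t),g(y))$. The divergence $\mathcal D_A$ is a clean extension of $\ell$. For all Borel distributions on $\mathcal Y$ it satisfies (2), with*
$$t^*=\mathbb E\,g(T),\qquad y^*=(\nabla A)^{-1}\big(\mathbb E\,\nabla A(g(Y))\big),$$
*and $\tilde N\ge(1-\varepsilon)N$ and $\tilde V\ge(1-\varepsilon)V$.*

For the canonical splitting, Theorem 5(a) also gives an upper bound: $\tilde N\le\tilde V^c\le N^\circ+\varepsilon\max\ell$, and likewise for $\tilde V$.

By (3), the central prediction in any clean extension determines the function $t\mapsto\mathbb E\,\ell(t,Y)$ up to a constant. The one constructed for Theorem 8 retains nothing else, and its dimension cannot be reduced.

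**Theorem 9.** *For a continuous loss $\ell$ on a compact metric space and an integer $n\ge1$, the following are equivalent.*

*(a) $\ell$ has a clean extension that is a continuous loss on a $\sigma$-compact (for instance open or closed) subset of $\mathbb R^n$.*

*(b) $\ell$ has rank at most $n$.*

*(c) $\ell(t,y)=\mathcal D_A(g(t),g(y))$ for a continuous $g:\mathcal Y\to\mathbb R^n$ and a strictly convex, differentiable $A:\mathbb R^n\to\mathbb R$ with bijective gradient.*

If $\mathcal Y\subset\mathbb R^d$ and $\ell$ is itself clean, then (a) holds with $n=d$. For compact domains, this special case recovers the representation of Heskes (2025) without differentiating the loss.

> **Example 4.** A cost matrix on $k$ classes needs at most $k-1$ dimensions, and the zero-one loss needs exactly $k-1$. The Hamming loss on $d$ bits needs $d$.
>
> For $(t-y)^4$ on $[0,1]$ and $o=0$, we have $\kappa=4t^3y-6t^2y^2+4ty^3$. This loss therefore has a clean decomposition in three dimensions, but not in two. For $|t-y|$ we have $\kappa=2\min(t,y)$, so the function space in Example 2 is unavoidable.
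>
> Heskes (2025) observes that the $\alpha$-divergence with $0<\alpha<1$ is not clean on the simplex $\Delta^{d-1}$. Its rank is $d$, so the simplex is exactly one dimension short.

The closest earlier results concern convex interpolation. For finite $\mathcal Y$, the bare existence of a representation as in (c) can be derived from Taylor et al. (2017). Relatedly, Pomatto et al. (2019) show that the Kullback–Leibler divergences among finitely many distributions can be increased independently. For compact subsets of $\mathbb R^n$, Azagra and Mudarra (2017) construct differentiable convex interpolants. Theorem 8 requires in addition strict convexity, infinite dimensions, and control of the noise and the variance.

## 7 Relaxing the Assumptions

Theorem 6 allows any domain but only finitely supported distributions. Theorem 8 allows any Borel distribution but needs compactness and continuity. These restrictions can be lifted together if we give up the quantitative bounds and allow the extension to take the value $+\infty$ outside $\mathcal Y\times\mathcal Y$.

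**Corollary 10.** *Let $\ell$ be a lower semicontinuous loss on a separable metric space that satisfies (1). Then*
$$\ell(t,y)=\sum_{j=1}^\infty\mathcal D_{A_j}(g_j(t),g_j(y)),$$
*with $E_j$, $g_j$, and $A_j$ as in Theorem 8. The extension $\sum_j\mathcal D_{A_j}$ on $\prod_jE_j$ satisfies (2) for all Borel distributions $p$ and $q$ on $\mathcal Y$ with $\ell(p,q)<\infty$.*

This covers, for instance, the Huber, pinball, and Tukey losses on the real line with Gaussian labels and predictions.

## 8 Conclusion

Once central labels and predictions may leave the original domain, nondegeneracy is the only condition for a clean bias-variance decomposition. Neither convexity nor symmetry is needed, and bounded robust losses are included. What distinguishes Bregman divergences is that their rank does not exceed the dimension of their domain. Other losses need more dimensions, and on compact domains the rank says exactly how many.

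The central prediction is then a summary of the learner and need not be a prediction that the learner could output. By the theorem of Heskes (2025), this cannot be avoided. Our extensions are also existence results. It remains to find efficient algorithms for the canonical splitting with many classes, and to obtain the bounds of Corollary 7 in the setting of Corollary 10.

## Appendix

### Proof of Theorem 5

Suppose that $(N_n,V_n)$ is a splitting. Then $V_n^c\ge N_n$ and $N_n^c\ge V_n$. The pairs $(N_n,N_n^c)$ and $(V_n^c,V_n)$ are splittings, and hence so is their average $(N_{n+1},V_{n+1})$. Both sequences therefore increase, and their limits satisfy (4). Moreover,
$$V_{n+1}^c-N_{n+1}\le V_n^c-N_{n+1}=\tfrac12(V_n^c-N_n).$$
Since $V_0^c=R$, we obtain
$$N_n\le N^\circ\le(V^\circ)^c\le V_n^c\le N_n+2^{-n}R .$$
Together with the symmetric statement, this gives the rate and (a). In particular, the limits are generalized entropies.

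Part (b) follows from $N_1=R/2$ and $V_1=F/2$. Part (c) follows from (a) and (b).

For (d), symmetry gives $N^\circ=V^\circ$, so (4) yields $N^\circ(p)\le\frac12\ell(p,p)=\mathbb E\|\phi(T)-\mathbb E\phi(T)\|^2$. The right-hand side defines a splitting, so (a) forces equality. ∎

### Two lemmas for Theorem 6

Let $\Delta(S)$ be the set of finitely supported distributions on a set $S$. We extend functions on $\Delta(S)$ to finitely supported nonnegative measures $x$ by positive homogeneity, so that concave functions become superadditive. We write $|x|$ for the total mass. A function $\sigma:S\to\mathbb R$ is identified with the linear function $\sigma(x)=\sum_s\sigma(s)x(s)$.

For a finite nonempty $I\subseteq S$, let $\Delta^\circ(I)$ be the set of distributions with support exactly $I$. A *tangent* of a concave function $N$ at $p\in\Delta^\circ(I)$ is a function $\sigma:I\to\mathbb R$ with $\sigma\ge N$ on $\Delta(I)$ and $\sigma(p)=N(p)$. By finite-dimensional convex analysis, $N$ is continuous on $\Delta^\circ(I)$ and has a tangent at each of its points. The tangents at the points of a compact $K\subset\Delta^\circ(I)$ form a compact set.

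Write $(\sigma,w)$ for the function that equals $\sigma$ on $I$ and $w$ on $S\setminus I$. We call a concave function $N$ *regular at $I$* if

- $N$ is strictly concave on $\Delta(I)$, and
- for each compact $K\subset\Delta^\circ(I)$ there is a $w:S\setminus I\to[0,\infty)$ such that $(\sigma,w)\ge N$ on $\Delta(S)$ for every tangent $\sigma$ at a point of $K$.

We call $N$ *regular* if it is regular at every $I$. A regular function is a strictly concave generalized entropy.

**Lemma 11.** *Let $U\le W$ be real concave functions on $\Delta(S)$, where $U$ is a nonnegative generalized entropy. Let $\mathcal I$ be a family of finite subsets of $S$ that contains all singletons and is closed under taking nonempty subsets. Suppose that $U$ is regular at every $I\in\mathcal I$, and that $U<W$ on $\Delta^\circ(I)$ for every $I\notin\mathcal I$. Then there is a regular $N$ with $U\le N\le W$ and with $N=U$ on $\Delta(I)$ for all $I\in\mathcal I$.*

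**Proof.** *Construction.* We raise $U$ on the faces in order of their size. The functions $W_k=2^{1-k}U+(1-2^{1-k})W$ are concave. We construct concave functions $U=N_1\le N_2\le\cdots$ such that $N_k\le W_k$ and $N_k$ is strictly concave on every face with at most $k$ vertices.

Let $I\notin\mathcal I$ have $k\ge2$ elements. Put $h_I(x)=\big(\sum_{s\in I}1/x(s)\big)^{-1}$, with value $0$ on the boundary of $\Delta(I)$. This function is concave, and strictly concave on $\Delta^\circ(I)$. On $\Delta(I)$ define
$$M_I=\sum_{j\ge1}2^{-j}\min\{W_k,\;N_{k-1}+2^{-k-j}h_I\}.$$
Then $M_I$ is concave, $M_I\le W_k$, and
$$N_{k-1}(x)\le M_I(x)\le N_{k-1}(x)+2^{-k}\min_{s\in I}x(s).\tag{7}$$

On $\Delta^\circ(I)$ we have $N_{k-1}\le W_{k-1}<W_k$. Hence $M_I>U$ there. Moreover, near any point of $\Delta^\circ(I)$, the minimum for large $j$ equals its second, strictly concave argument. So $M_I$ is not affine on any segment that meets $\Delta^\circ(I)$. Every other segment lies in a proper face, where $M_I=N_{k-1}$ is strictly concave. Thus $M_I$ is strictly concave.

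Now set
$$N_k(x)=\sup\Big\{N_{k-1}(x_0)+\sum_IM_I(x_I)\Big\}.$$
The supremum is over finite decompositions $x=x_0+\sum_Ix_I$ into nonnegative measures, where $I\notin\mathcal I$ has $k$ elements and $x_I$ is supported in $I$. This function is concave, and $N_{k-1}\le N_k\le W_k$. By superadditivity, and because $M_I=N_{k-1}$ on proper faces, we have $N_k=M_I$ on each such $\Delta(I)$. For the same reasons, $N_k=N_{k-1}$ on $\Delta(J)$ whenever $J\in\mathcal I$ or $J$ has fewer than $k$ elements.

The limit $N=\lim_kN_k$ is therefore strictly concave and lies between $U$ and $W$. On $\Delta(I)$ it equals $U$ if $I\in\mathcal I$, and $M_I$ otherwise.

*Majorants.* Fix a finite $I$. We claim that if $\sigma\ge N$ on $\Delta(I)$ and $(\sigma,w)\ge U$, then $(\sigma,w+1)\ge N$.

Put $\tau_k=(\sigma,\,w+\sum_{m=2}^k2^{-m})$, so that $\tau_1\ge N_1$. Suppose that $\tau_{k-1}\ge N_{k-1}$, and let $J\notin\mathcal I$ have $k$ elements. If $J\subseteq I$, then $M_J=N\le\sigma$ on $\Delta(J)$. Otherwise $J$ has an element outside $I$, and (7) gives
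$$M_J(x)\le N_{k-1}(x)+2^{-k}x(S\setminus I)\le\tau_k(x).$$
Since $\tau_k$ is linear, $\tau_k\ge N_k$. This proves the claim.

*Regularity.* For $I\in\mathcal I$, the claim transfers regularity from $U$ to $N$. Now let $I\notin\mathcal I$ and let $K\subset\Delta^\circ(I)$ be compact. Let $\Sigma$ be the compact set of tangents of $N$ at points of $K$, and let $K'$ be a compact neighborhood of $K$ in $\Delta^\circ(I)$.

By strict concavity and compactness, there is an $\eta>0$ such that $\sigma-N\ge\eta$ on the relative boundary of $K'$ for all $\sigma\in\Sigma$. The function $\sigma-N$ is convex and vanishes at a point of $K$, so this inequality also holds outside $K'$. After decreasing $\eta$, we have $N-U\ge\eta$ on $K'$. Hence $\sigma\ge U+\eta$ on all of $\Delta(I)$, for all $\sigma\in\Sigma$.

For each $x\in\Delta(I)$, choose a linear $\tau_x\ge U$ on $\Delta(S)$ with $\tau_x(x)<U(x)+\eta/2$. Since $\Sigma$ is bounded, $x$ has a neighborhood in $\Delta(I)$ on which $\tau_x\le\sigma$ for all $\sigma\in\Sigma$. Take a finite subcover, and let $w$ be the pointwise maximum of the corresponding $\tau_x$ on $S\setminus I$.

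If $u$ is supported in $I$ and $v$ outside $I$, one of these $\tau_x$ gives
$$U(u+v)\le\tau_x(u)+\tau_x(v)\le\sigma(u)+w(v).$$
So $(\sigma,w)\ge U$, and the claim gives $(\sigma,w+1)\ge N$ for all $\sigma\in\Sigma$. ∎

**Lemma 12.** *Let $N\ge0$ be regular and let $p\in\Delta(S)$. There is a function $z_p:S\to[0,\infty)$ such that $z_p\ge N$ on $\Delta(S)$, with equality exactly at $p$, and with the following property. If $x_n\in\Delta(S)$ and $z_p(x_n)-N(x_n)\to0$, then*
$$\liminf_n\,[c(x_n)-N(x_n)]\ge c(p)-N(p)\quad\text{for every }c:S\to[0,\infty).\tag{8}$$

**Proof.** Let $I$ be the support of $p$ and $\sigma$ a tangent at $p$. Let $K\subset\Delta^\circ(I)$ be a closed ball around $p$, and let $w$ be given by regularity. Put $z_p=(\sigma,2w+1)$. Then $z_p-N$ is nonnegative and strictly convex, and it vanishes at $p$, hence only there.

Write $x_n=u_n+v_n$, with $u_n$ supported in $I$ and $v_n$ outside $I$. Since $z_p(x_n)-N(x_n)\ge w(v_n)+|v_n|$, we have $w(v_n)\to0$ and $|u_n|\to1$.

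We show that $u_n\to p$. Otherwise, along a subsequence, $u_n/|u_n|$ has distance at least $\delta>0$ from $p$, where $\delta$ is smaller than the radius of $K$. Move $x_n$ along the segment towards $p$, to a point $x_n'=u_n'+v_n'$ for which this distance is exactly $\delta$. Then $|u_n'|\ge|u_n|$, and by convexity $z_p-N$ has not increased. A tangent at $u_n'/|u_n'|\in K$ gives $N(x_n')\le N(u_n')+w(v_n')$. Therefore
$$z_p(x_n)-N(x_n)\ge z_p(x_n')-N(x_n')\ge\sigma(u_n')-N(u_n').$$
The right-hand side is bounded away from zero, because $\sigma-N$ has a positive minimum on the sphere of radius $\delta$. This is a contradiction.

Finally, $c(x_n)-N(x_n)\ge c(u_n)-\sigma(u_n)-w(v_n)\to c(p)-N(p)$. ∎

### Proof of Theorem 6

Necessity is Proposition 4. For sufficiency, define a *system* to consist of sets $S$ and $Z$, a matrix $L:S\times Z\to[0,\infty)$, and nonnegative regular functions $\hat N$ on $\Delta(S)$ and $\hat V$ on $\Delta(Z)$, such that
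$$\beta(p,q)=L(p,q)-\hat N(p)-\hat V(q)\ge0 .$$
Call $p$ and $q$ matched if $\beta(p,q)=0$. Since $\beta$ is strictly convex in each argument, every distribution has at most one match.

*The first system.* Take $S=Z=\mathcal Y$ and $L=\ell$. Apply Lemma 11 with
$$U=(1-\varepsilon)N,\qquad W=U+\tfrac\varepsilon2R,$$
and with $\mathcal I$ the family of singletons. The function $U$ is regular at $\{y\}$ because $\ell(\cdot,y)\ge U$ and $\ell(y,y)=0$. Nondegeneracy gives $U<W$ away from point masses. We obtain $\hat N$, and in the same way $\hat V$. They satisfy
$$\hat N(p)+\hat V(q)\le(1-\varepsilon)\ell(p,q)+\tfrac\varepsilon2\big(R(p)+F(q)\big)\le\ell(p,q),$$
as well as $|\hat N-N|\le\varepsilon R$ and $|\hat V-V|\le\varepsilon F$. Both vanish at point masses, so each point mass is matched with itself.

*Matching all mixtures of rows.* Given a system, add to $Z$ a new element $\hat p$ for each unmatched $p\in\Delta(S)$. Its column is $L(\cdot,\hat p)=z_p$, obtained by applying Lemma 12 to $\hat N$. Call the enlarged set $Z'$. For $q\in\Delta(Z')$ with restriction $q_0$ to $Z$, put
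$$U(q)=\hat V(q_0),\qquad W(q)=\inf_{x\in\Delta(S)}[L(x,q)-\hat N(x)].$$
Let $\mathcal I$ consist of the finite subsets of $Z$ and all singletons. Extending the linear majorants of $\hat V$ by zero shows that $U$ is a generalized entropy and is regular at every $I\in\mathcal I$. The function $W$ is concave, and
$$W(q)-U(q)=\inf_{x\in\Delta(S)}\Big\{|q_0|\,\beta\big(x,q_0/|q_0|\big)+\sum_pq(\hat p)\,[z_p(x)-\hat N(x)]\Big\},$$
where the first term is absent if $q_0=0$. All terms are nonnegative, so $U\le W$.

Suppose that the support of $q$ is not in $\mathcal I$. Then it contains a new element $\hat p$ and at least one other element. If the infimum were zero, all terms would tend to zero along some sequence $x_n$, and (8) would apply at $p$. There are two cases.

- If $q_0\ne0$, then (8) with $c=L(\cdot,q_0/|q_0|)$ gives $\beta(p,q_0/|q_0|)=0$. This is impossible because $p$ was unmatched.
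- If the support contains a second new element $\hat p'$, then (8) with $c=z_{p'}$ gives $z_{p'}(p)=\hat N(p)$. This is impossible because $p\ne p'$.

Hence $U(q)<W(q)$. Lemma 11 now extends $\hat V$ to a regular function on $\Delta(Z')$ that is at most $W$ and vanishes at the new elements. The result is a system that extends the old one and in which every $p\in\Delta(S)$ is matched.

*The extension.* Alternate this step with the corresponding step for mixtures of columns, and take the union of the resulting sequence of systems. Each finitely supported distribution occurs at a finite stage, and values never change once assigned. In the union, matching is therefore a bijection between mixtures of rows and mixtures of columns.

Let $\tilde{\mathcal Y}$ be the set of matched pairs, and define
$$\tilde\ell\big((p,q),(p',q')\big)=\beta(p,q').$$
This is nonnegative and vanishes exactly when the two pairs coincide. It extends $\ell$ when $y\in\mathcal Y$ is identified with the pair of point masses at $y$.

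Consider labels $(p_i,q_i)$ with probabilities $\lambda_i$. Let $t^*$ be the matched pair whose first component is $\bar p=\sum_i\lambda_ip_i$. For every $q'$,
$$\sum_i\lambda_i\beta(p_i,q')=\beta(\bar p,q')+\Big[\hat N(\bar p)-\sum_i\lambda_i\hat N(p_i)\Big].$$
Taking $q'$ to be the match of $\bar p$ identifies the bracket as the noise. This proves the first identity in (3), and the second follows symmetrically. So $\tilde\ell$ is clean. For distributions on $\mathcal Y$, the noise and variance are the functions $\hat N$ and $\hat V$ of the first system, which satisfy the required bounds. ∎

### Proof of Theorem 8

The Borel distributions on $\mathcal Y$ form a compact space under weak convergence. On this space $R$ and $F$ are continuous and vanish only at point masses.

*Step 1: the space.* Davis et al. (1974) proved that for every weakly compact subset of a Banach space, there are a reflexive space $E$ and a bounded linear injection $J$ of $E$ into that space such that the image of the unit ball contains the subset. Apply this to the compact set $\{\kappa(t,\cdot):t\in\mathcal Y\}\subset C(\mathcal Y)$.

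Put $g(t)=J^{-1}\kappa(t,\cdot)$ and replace $E$ by the closed span of $g(\mathcal Y)$. On the weakly compact unit ball, $J$ is a weak homeomorphism onto its image. Hence $g$ is weakly continuous, and $E$ is separable and of dimension $r$.

Define $f(y)\in E^*$ by $\langle f(y),x\rangle=(Jx)(y)$. Then $f$ is bounded and weakly continuous, and $\langle f(y),g(t)\rangle=\kappa(t,y)$. Write $g(p)=\mathbb E\,g(T)$ and $f(q)=\mathbb E\,f(Y)$, and put
$$a(p)=\ell(p,o)-(1-\varepsilon)N(p),\qquad b(q)=\ell(o,q)-(1-\varepsilon)V(q).$$
These functions are nonnegative. By (4),
$$a(p)+b(q)-\langle f(q),g(p)\rangle\ge\varepsilon\,\ell(p,q).\tag{9}$$

Let $C=1+\sup\|f\|^2+\sup\|g\|^2$. Let $\mathcal A$ be the class of convex functions $A:E\to\mathbb R$ such that, for all $x$, $p$, and $q$,
$$\big|A(x)-\tfrac12\|x\|^2\big|\le C,\qquad A(g(p))\le a(p),\qquad A^*(f(q))\le b(q),$$
where $A^*$ is the convex conjugate. The last condition means that $A\ge\langle f(q),\cdot\rangle-b(q)$. So $\mathcal A$ consists of continuous functions and is closed under countable convex combinations and uniform limits. The class $\mathcal A^*$ of conjugates has the same description, with labels and predictions interchanged. Define
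$$m(x)=\max\Big\{\tfrac12\|x\|^2-C,\ \sup_q\,[\langle f(q),x\rangle-b(q)]\Big\}.$$
By (9) and the choice of $C$,
$$m\le\tfrac12\|\cdot\|^2+C-1,\qquad a(p)-m(g(p))\ge\min\{1,\varepsilon R(p)\}.\tag{10}$$
In particular, $m\in\mathcal A$.

*Step 2: a strictly convex member.* We first show that for every segment in $E$, some member of $\mathcal A$ is not affine on it. We may assume that $m$ is affine on the segment. Let $h\le m$ be a continuous affine function that touches $m$ at the midpoint, and hence along the whole segment. By (10) and $N\le R$,
$$a(p)-h(g(p))\ge\gamma(p):=\max\big\{\min\{1,\varepsilon R(p)\},\ \ell(p,o)-R(p)-h(g(p))\big\}.$$
The function $\gamma$ is continuous and nonnegative. It can vanish only at a point mass $t$ with $h(g(t))\ge\ell(t,o)$. There is at most one such point $t_0$. Indeed, a proper mixture $p$ of two of them would have $h(g(p))\ge\ell(p,o)\ge a(p)$, although $\gamma(p)>0$.

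Choose an interior point $x$ of the segment and a functional $\xi\in E^*$ that is not constant on the segment. If $t_0$ exists, choose them so that $\langle\xi,g(t_0)-x\rangle<0$. Put $h_s=h+s\langle\xi,\cdot-x\rangle$.

On the compact set $\{p:\langle\xi,g(p)-x\rangle\ge0\}$, the function $\gamma$ is bounded away from zero. Outside this set, $h_s(g(p))\le h(g(p))$. So for small $s>0$ we have $h_s(g(p))\le a(p)$ for all $p$. For small $s$ we also have $h_s\le\frac12\|\cdot\|^2+C$, by (10) and because $\sup\,(h_s-\frac12\|\cdot\|^2)=h_s(0)+\frac12\|\nabla h_s\|^2$ is continuous in $s$. Thus $\max\{m,h_s\}$ belongs to $\mathcal A$, and along the segment it has a kink at $x$.

It follows that the open sets
$$\Big\{(x,x'):A(x)+A(x')-2A\big(\tfrac{x+x'}2\big)>0\Big\},\qquad A\in\mathcal A,$$
cover all pairs with $x\ne x'$. By separability, countably many of them suffice. A convex combination of the corresponding functions with positive weights is a strictly convex $A_0\in\mathcal A$. Since $E^*$ is also separable and reflexive, the same argument gives a strictly convex $B_0\in\mathcal A^*$.

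*Step 3: strict convexity on both sides.* We adapt the averaging argument of Asplund (1967). Put
$$A_{n+1}=\tfrac12(A_n+B_n^*)\in\mathcal A,\qquad B_{n+1}=\tfrac12(B_n+A_n^*)\in\mathcal A^* .$$
For $n\ge1$, the Fenchel–Young inequality gives $A_n(x)+B_n(\xi)\ge\langle\xi,x\rangle$. So the gaps $\delta_n=A_n-B_n^*$ and $\delta_n'=B_n-A_n^*$ are nonnegative. By conjugation they have the same supremum $\Gamma_n\le2C$. Now
$$\delta_{n+1}(x)=\inf_\xi\,[A_{n+1}(x)+B_{n+1}(\xi)-\langle\xi,x\rangle].$$
For $\xi\in\partial B_n^*(x)$, the bracket equals $\frac12(\delta_n(x)-\delta_n'(\xi))\le\frac12\delta_n(x)$. For $\xi\in\partial A_n(x)$, it equals $\frac12(\delta_n'(\xi)-\delta_n(x))\le\frac12(\Gamma_n-\delta_n(x))$. Averaging these two bounds gives $\Gamma_{n+1}\le\Gamma_n/4$.

Since $A_n-A_{n+1}=\delta_n/2$, the functions $A_n$ converge uniformly to some $A\in\mathcal A$, and $B_n\to A^*$, both with error $O(4^{-n})$. Furthermore, $A_n-2^{-n}A_0$ is convex. For $x\ne x'$ we therefore have
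$$A(x)+A(x')-2A\big(\tfrac{x+x'}2\big)\ge2^{-n}\Big[A_0(x)+A_0(x')-2A_0\big(\tfrac{x+x'}2\big)\Big]-O(4^{-n}),$$
which is positive for large $n$. So $A$ is strictly convex, and likewise $A^*$.

The conjugate $A^*$ is affine on each nonempty convex set $\partial A(x)$, so this set is a single point. The same holds for $\partial A^*(\xi)$. Hence both functions are Gateaux differentiable, and their gradients are mutually inverse bijections.

*Step 4: the decomposition.* For $t\in\mathcal Y$,
$$\langle f(t),g(t)\rangle\le A(g(t))+A^*(f(t))\le\ell(t,o)+\ell(o,t)=\langle f(t),g(t)\rangle .$$
Thus $A(g(t))=\ell(t,o)$, $A^*(f(t))=\ell(o,t)$, and $\nabla A(g(t))=f(t)$. The identity
$$\mathcal D_A(x,x')=A(x)+A^*(\nabla A(x'))-\langle\nabla A(x'),x\rangle$$
now gives $\mathcal D_A(g(t),g(y))=\ell(t,y)$. In particular, $g$ is injective.

Taking expectations in the same identity gives (3), where $t^*$ is the mean and $\nabla A(y^*)$ is the mean gradient. This holds for finitely supported distributions on $E$ and for Borel distributions on $\mathcal Y$. For the latter,
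$$\tilde N(p)=\ell(p,o)-A(g(p))\ge(1-\varepsilon)N(p),\qquad\tilde V(q)=\ell(o,q)-A^*(f(q))\ge(1-\varepsilon)V(q).\qquad∎$$

### Proof of Theorem 9

To see that (b) implies (c), apply Theorem 8 and add a quadratic function in the unused coordinates. Part (c) implies (a), because $\mathcal D_A$ is then clean and continuous on $\mathbb R^n$.

Assume (a), and define $\tilde\kappa$ from $\tilde\ell$ as before. The map $\Phi(y)=\tilde\kappa(\cdot,y)$ is continuous from $\tilde{\mathcal Y}$ to $\mathbb R^{\tilde{\mathcal Y}}$ with the product topology. It is injective: if $\Phi(y)=\Phi(y')$, then $\tilde\ell(\cdot,y)-\tilde\ell(\cdot,y')$ is constant, so $-\tilde\ell(y,y')=\tilde\ell(y',y)$ and $y=y'$.

By (3), $\Phi(y^*)=\mathbb E\,\Phi(Y)$. Hence the image of $\Phi$ is convex, and it contains $\Phi(o)=0$. If $k$ is an integer that does not exceed the rank, the image also contains $k$ linearly independent elements, and therefore a $k$-dimensional simplex.

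The preimage of this simplex is closed in $\tilde{\mathcal Y}$, so it is a countable union of compact sets. By Baire's theorem, the image of one of these contains a nonempty relatively open subset of the simplex. On that compact set, $\Phi$ is a homeomorphism onto its image. So an open subset of $\mathbb R^k$ embeds in $\mathbb R^n$, and invariance of domain gives $k\le n$. ∎

### Proof of Corollary 10

For a dense sequence $(x_i)$, put
$$\rho'(t,y)=\sum_{i\ge1}2^{-i}\,\big|\min\{1,\rho(t,x_i)\}-\min\{1,\rho(y,x_i)\}\big| .$$
This is a totally bounded metric that induces the same topology as $\rho$, and $\rho'\le\min\{1,\rho\}$. Let
$$\omega(u)=\int_0^u\min\big\{1,\inf\{\ell(t,y):\rho(t,y)\ge s\}\big\}\,ds .$$
Then $\omega$ is Lipschitz and $\omega(\rho')\le\ell$. By (1), $\omega(u)>0$ for $u>0$.

The function $\ell-\omega(\rho')$ is nonnegative and lower semicontinuous. It is therefore the pointwise limit of $\rho'$-Lipschitz functions $0=h_0\le h_1\le\cdots$, which all vanish on the diagonal. Each function
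$$\ell_j=h_j-h_{j-1}+2^{-j}\omega(\rho')$$
extends to a continuous loss on the compact completion of $(\mathcal Y,\rho')$, and $\ell=\sum_{j\ge1}\ell_j$.

Apply Theorem 8 to each $\ell_j$ with $N=V=0$. Let $t^*$ and $y^*$ be the resulting sequences of central labels and central predictions. All terms are nonnegative, so we can sum the identities (2) and (3) over $j$. If $\ell(p,q)<\infty$, all three terms in (2) are finite, and (3) shows that $t^*$ and $y^*$ are the unique minimizers. ∎
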